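\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{A Third-Order Cram\'er Theorem for Gaussian Multiple Access, and the Secondary Rate at Zero Primary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real Gaussian multiple access primary network shares its band with a secondary link. We study the protected rate, the largest secondary rate at which the primary network still attains its interference-free sum capacity. This rate depends on how far from Gaussian the primary signals can be when they are combined with the cross gains. Let $x$ be the largest cross-to-direct power gain ratio of a primary user, multiplied by one plus the total primary SNR. For $x<1$ we prove that, for all inputs attaining the sum capacity, the interference plus noise is within $x^3/(6(1-x))$ nats per symbol of a Gaussian vector. We then construct such inputs for which, at fixed powers, the divergence is of order $x^3$. Thus a per-symbol form of Cram\'er's theorem is false at every positive SNR, and its error is exactly of third order.

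Three results on the protected rate are obtained at finite SNR. First, time division is exactly optimal for any number of primary users if the cross gains have one sign and lie below an explicit threshold, and the secondary SNR is at least $0$ dB. Second, for two primary users, decoding one of them is exactly optimal if it meets the decodability condition of Tadrous and Nafie with an explicit margin, the other has a weak cross gain, and the secondary is strong enough. Third, two weak cross gains of equal size and opposite signs give a strictly larger protected rate than two equal gains, unless the interference caused by the secondary is the binding constraint. Gaussian codebooks are then suboptimal. The protected rate for general gains remains open.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{secondary} link is most readily admitted to a licensed band when it costs the licensee nothing. Tadrous and Nafie \cite{TN} considered a primary multiple access channel (MAC) sharing its band with one secondary link, and derived achievable regions for the primary sum rate against the secondary rate. They also found a condition, the primary decodability condition for the Gaussian channel (PDCG), under which the secondary receiver can decode one primary user at no loss in primary sum rate. Their results concern particular schemes. The underlying question is how large the secondary rate can be, over all codes, when the primary sum capacity is left intact. We call the answer the \emph{protected rate}.

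With one primary transmitter, this is the corner point problem of Costa \cite{Costa}. It was solved in \cite{PW,BPS1} by showing that a capacity-achieving codeword acts as white Gaussian noise. In a MAC this applies to the \emph{sum} of the primary codewords \cite{BPS2}, but the secondary receiver hears a different linear combination. Cram\'er's theorem \cite{Cramer} says that independent summands of a Gaussian vector are Gaussian. Here, however, the sum is Gaussian only up to a divergence $o(n)$ in dimension $n$. A codebook is certainly not Gaussian at an SNR where it can be decoded, so the question is whether the summands must look Gaussian at low SNR.

In this paper we answer that question and apply the answer to the protected rate. Specifically, we:
\begin{itemize}
\item Bound the divergence from Gaussianity of weak interference, for all inputs that attain the sum capacity. The bound is of third order in the interference power (Theorem \ref{th:upper}).
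\item Show that the third order is attained (Theorem \ref{th:lower}). We construct i.i.d.\ vectors whose difference is exponentially close to Gaussian, while their sum stays at divergence proportional to $n$ after Gaussian noise of any fixed variance is added.
\item Determine the protected rate for any number of primary users with sufficiently weak cross gains of one sign, when the secondary SNR is at least $0$ dB (Theorem \ref{th:weak}).
\item Prove that the scheme of \cite{TN} attains the protected rate in an explicit regime. If only one of two primary users is heard, it suffices that the PDCG hold with a margin of a factor $4$ (Theorem \ref{th:pdcg}).
\item Show that the protected rate can depend on the signs of arbitrarily weak cross gains, at all powers (Theorem \ref{th:sign}).
\end{itemize}

Capacity results for this network under strong interference appear in \cite{CS}. Time division with interference treated as noise is analyzed to within a constant gap in \cite{GCDS}, and constant-gap results based on alignment are given for two interfering MACs in \cite{FW}. The schemes in Theorems \ref{th:weak} and \ref{th:pdcg} are therefore of known types, and our contribution to those theorems is the exact converse. Stability of Cram\'er's theorem in one dimension goes back to Sapogov; see \cite{BCG} and the account in \cite{MK}. Those results require the total error to be small, whereas a capacity argument controls only the error per symbol. Abbe and Zheng \cite{AZ} improved on Gaussian inputs by Hermite perturbations, and a non-Gaussian improvement on Han--Kobayashi coding is reported in \cite{Wy}. We borrow from \cite{AZ} the idea of giving two users opposite third cumulants. By Cram\'er's theorem, no such perturbation of fixed blocklength preserves the sum capacity, so a high-dimensional construction is needed.

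Section \ref{sec:model} gives the model and preliminary lemmas. Section \ref{sec:int} describes the interference produced by inputs that attain the sum capacity. Section \ref{sec:rate} treats the protected rate, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}
Logarithms are natural and $\tau(y)=\frac12\log(1+y)$. We write $\gamma_v$ for the law $\mathcal N(0,vI_n)$ and for its density. The letter $Z$ denotes independent noise with law $\gamma_1$. For random vectors in $\R^n$, $U\approx U'$ means $\E\|U-U'\|^2=o(n)$.

\subsection{The Protected Rate}
There are $K\ge2$ primary transmitters. After scaling, the outputs over $n$ channel uses are
\begin{equation}
Y_p=\sum_{k=1}^K X_k+bX_s+Z_p,\qquad Y_s=\sum_{k=1}^K a_kX_k+X_s+Z_s .
\end{equation}
The gains are real, and the power constraints $P_1,\dots,P_K,P_s$ are positive. Put $P=\sum_{k=1}^KP_k$. The messages are independent, and each receiver decodes its own messages with vanishing average error probability. Let $\mathcal C$ be the closure of the set of achievable pairs $(R_s,R_1+\dots+R_K)$. The protected rate is
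\begin{equation}
C_s=\max\{R_s:(R_s,\tau(P))\in\mathcal C\}.
\end{equation}
The Gaussian model of \cite{TN} has $K=2$ and nonnegative gains, with $a_k^2=g_k^s/g_k^p$ and $b^2=g_s^p/g_s^s$. Its PDCG for user $1$ reads
\begin{equation}\label{eq:pdcg}
a_1^2\ge\frac{1+a_2^2P_2}{1+P_2}.
\end{equation}
We use the abbreviations
\[
x=(1+P)\max_ka_k^2,\qquad c=\frac{b^2}{1+P},\qquad
\tau_b=\begin{cases}\tau(cP_s),&b\ne0,\\ \infty,&b=0.\end{cases}
\]

\subsection{Entropy in Gaussian Noise}
Let $F_U(t)=I(U;\sqrt t\,U+Z)$. By \cite{GSV}, $2F_U'(t)$ is the minimum mean-square error (MMSE) of $U$ in this channel. So $F_U$ is concave and nondecreasing, and comparison with linear estimation gives
\begin{equation}\label{eq:immse}
F_U(1)-F_U(t)\le n\tau(p)-n\tau(tp)\qquad\text{if }0\le t\le1,\ \E\|U\|^2\le np.
\end{equation}
Talagrand's inequality \cite{Tal} states that $U$ can be coupled with some $U'\sim\gamma_v$ so that $\E\|U-U'\|^2\le2vD(U\|\gamma_v)$. The next lemma is a form of the continuity principle of \cite{PW}.

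\begin{lemma}\label{lem:cont}
Let $T=U+Z$ with $U$ square integrable, and let $\rho(y)=\E[Z|T=y]$.
\begin{enumerate}
\item[(a)] $\ip{\rho(y)-\rho(y')}{y-y'}\le\|y-y'\|^2$.
\item[(b)] For every square-integrable $S$ jointly distributed with $T$,
\[
h(T+S)\le h(T)+\E\ip{\rho(T)}{S}+\tfrac12\E\|S\|^2.
\]
\item[(c)] Suppose that each of $T_1,T_2$ is a square-integrable vector plus independent white Gaussian noise of fixed positive variance. If $T_1\approx T_2$, then $h(T_1)=h(T_2)+o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $-\log p_T$ has gradient $\rho$ and Hessian $I-\Cov(U|T=y)\preceq I$. This gives (a). Together with $h(T+S)\le-\E\log p_T(T+S)$, it gives (b). Part (c) follows by scaling and applying (b) in both directions, since $\E\|\rho(T)\|^2\le n$.
\end{IEEEproof}

\subsection{Inputs That Attain the Sum Capacity}
Let $X_1,\dots,X_K\in\R^n$ be independent, with zero means and covariance matrices $\Sigma_k$. Define
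\[
W=\sum_kX_k,\qquad V=\sum_ka_kX_k,\qquad T=V+Z,\qquad A=I+\sum_ka_k^2\Sigma_k .
\]
A sequence of such inputs, with $n\to\infty$, is \emph{good} if $\tr\Sigma_k\le nP_k+o(n)$ for all $k$ and $F_W(1)\ge n\tau(P)-o(n)$. It is \emph{balanced} if also $\sum_k\Sigma_k=PI$. The divergence of $T$ from the Gaussian vector with the same covariance is
\begin{equation}\label{eq:Delta}
\Delta_n(a)=\tfrac12\log\det A-I(V;T).
\end{equation}

\begin{lemma}\label{lem:good}
A good sequence has $\tr\Sigma_k=nP_k+o(n)$, and for $0\le t\le1$,
\[
D(\sqrt t\,W+Z\|\gamma_{1+tP})=o(n),\qquad F_W(t)=n\tau(tP)+o(n).
\]
There is a balanced good sequence with $\tilde X_k\approx X_k$, and it has the same $\Delta_n(a)$ up to $o(n)$.
\end{lemma}
\begin{IEEEproof}
The power constraints give $D(W+Z\|\gamma_{1+P})\le n\tau(P)-F_W(1)+o(n)=o(n)$. Data processing extends this to $t<1$. Let $\mu_i$ be the eigenvalues of $\sum_k\Sigma_k$, and put $y_i=(1+\mu_i)/(1+P)$. The divergence at $t=1$ is at least $\frac12\sum_i(y_i-1-\log y_i)$. Hence $\sum_i|\mu_i-P|=o(n)$, and the statements on $\tr\Sigma_k$ and $F_W(t)$ follow.

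Let $M$ have the same eigenvectors as $\sum_k\Sigma_k$, with eigenvalues $\min\{1,\sqrt{P/\mu_i}\}$. Replace each $X_k$ by $MX_k$, and add to the first input an independent Gaussian vector of covariance $PI-\sum_kM\Sigma_kM$. The total mean-square change is at most $\sum_i|\mu_i-P|$. Lemma \ref{lem:cont}(c) shows that $F_W(1)$ and $I(V;T)$ change by $o(n)$. Applied to Gaussian vectors with the same joint second moments, it shows the same for $\log\det A$.
\end{IEEEproof}

\begin{lemma}\label{lem:bounds}
(a) For every good sequence and independent zero-mean Gaussian $X_s$ with $\E\|X_s\|^2\le nP_s$,
\[
C_s\ge\liminf\tfrac1n\min\{I(X_s;Y_s),I(X_s;Y_p)\}.
\]
The second entry is omitted if $b=0$.

(b) There are a balanced good sequence and matrices $Q\succeq0$ with $\tr Q\le nP_s$ such that
\begin{align}
nC_s&\le\tfrac12\log\det(I+cQ)+o(n)\qquad\text{if }b\ne0,\label{eq:ob1}\\
nC_s&\le\tfrac12\log\det(A+Q)-I(V;T)+o(n).\label{eq:ob2}
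\end{align}
In particular, for that sequence,
\begin{equation}\label{eq:ob3}
C_s\le\min\Big\{\tau_b,\ \tau\Big(P_s+\sum_ka_k^2P_k\Big)-\liminf\tfrac1nI(V;T)\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) Scale the inputs by $1-o(1)$ to meet the power constraints, and use random coding with blocks of length $n$ as symbols. If $b\ne0$, the primary receiver first decodes and removes $X_s$. The primary sum rate is then $\tau(P)-o(1)$, and $\mathcal C$ is closed.

(b) Take codes whose rates approach $(C_s,\tau(P))$, subtract the means, and let $Q=\Cov X_s$. Fano's inequality gives $nC_s\le I(X_s;Y_s)+o(n)$, hence \eqref{eq:ob2}, and
\[
h(W+bX_s+Z)-h(bX_s+Z)\ge n\tau(P)-o(n).
\]
The left side is at most $F_W(1)$, so the sequence is good. We continue as in \cite{PW,BPS2}. By Lemma \ref{lem:good}, Talagrand's inequality and Lemma \ref{lem:cont}(c), we may replace $W+Z$ by a vector with law $\gamma_{1+P}$. This gives $F_{X_s}(b^2)\le F_{X_s}(c)+o(n)$. If $b\ne0$, then $c<b^2$, and concavity and monotonicity give $F_{X_s}(1)\le F_{X_s}(c)+o(n)$. Since $I(X_s;Y_s)\le F_{X_s}(1)$, we obtain \eqref{eq:ob1}. Finally, balancing the sequence changes $I(X_s;Y_s)$ by $o(n)$.
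\end{IEEEproof}

\section{Interference Produced by Good Inputs}\label{sec:int}
\subsection{A Third-Order Upper Bound}
For a balanced sequence and $w\in\R^K$, put
\begin{equation}\label{eq:Omega}
\Omega(w)=\sum_{k<l}(w_k-w_l)^2\tr(\Sigma_k\Sigma_l)=P\sum_kw_k^2\tr\Sigma_k-\tr\Big(\sum_kw_k\Sigma_k\Big)^2 .
\end{equation}
The weights $\tr(\Sigma_k\Sigma_l)$ are nonnegative, and they vanish under time division. We write $a^m$ for $(a_1^m,\dots,a_K^m)$.

\begin{theorem}\label{th:upper}
Let $x<1$. Every balanced good sequence satisfies
\begin{equation}\label{eq:upper}
\Delta_n(a)\le\frac1P\sum_{m\ge3}\frac{(1+P)^{m-1}}{2m}\,\Omega(a^m)+o(n).
\end{equation}
Consequently, every good sequence satisfies
\begin{equation}\label{eq:upper2}
\limsup\frac{\Delta_n(a)}n\le\frac{x^3}{6(1-x)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Inequality \eqref{eq:upper} is proved in Appendix \ref{app:upper}. It implies \eqref{eq:upper2} by Lemma \ref{lem:good} and $\Omega(w)\le nP^2\max_kw_k^2$.
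\end{IEEEproof}

The proof rests on one observation. Since the primary output is nearly Gaussian, a scaled independent copy of it can stand in for part of the noise at the secondary receiver. Each $X_k$ then has a twin inside the noise, and the receiver cannot tell the two apart. The condition $x<1$ is what makes room for the copy.

\subsection{The Third Order Is Attained}
The function $\exp(-\frac12\|\eta\|^2+\beta H(i\eta))$, with $H$ a nonzero cubic form and $\beta\neq0$, is never a characteristic function \cite{Mar}. In high dimension it can be exponentially close to one, even when $H$ is large enough to change the entropy per symbol. This leads to the following statement.

\begin{proposition}\label{prop:xi}
There is an absolute constant $c_1>0$ with the following property. For all large $n$ there are a zero-mean random vector $\xi\in\R^n$ with $\|\xi\|\le3\sqrt n$ and a real cubic form $H$ such that:
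\begin{enumerate}
\item[(a)] if $\xi'$ is an independent copy, the law of $\xi-\xi'$ is within $e^{-n/4}$ of $\gamma_2$ in total variation;
\item[(b)] $\|\Cov\xi-I\|_{\rm op}\le e^{-n/4}$;
\item[(c)] $\E H(\xi)\ge c_1n$, and $\|\nabla H(y)\|\le3\|y\|^2/\sqrt n$ for all $y$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:xi}.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Let $P_0=\min\{P_1,P_2\}$. There is a good sequence with $\|\Sigma_k-P_kI\|_{\rm op}\to0$ such that, for every $a\in\R^K$,
\begin{equation}
\liminf\frac{\Delta_n(a)}n\ge c_*\frac{P_0^3\,(a_1^3-a_2^3)^2}{(1+\sum_ka_k^2P_k)^3},
\end{equation}
where $c_*>0$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
With independent $G_k\sim\gamma_1$, take
\[
X_1=\sqrt{P_0}\,\xi+\sqrt{P_1-P_0}\,G_1,\qquad X_2=-\sqrt{P_0}\,\xi'+\sqrt{P_2-P_0}\,G_2,
\]
and $X_k=\sqrt{P_k}\,G_k$ for $k>2$. By Proposition \ref{prop:xi}(a), $W$ can be coupled with a $\gamma_P$ vector so that they differ with probability at most $e^{-n/4}$. Their fourth moments are $O(n^2)$, so their mean-square distance is $o(n)$. By Lemma \ref{lem:cont}(c), the sequence is good.

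Put $\lambda=1+\sum_ka_k^2P_k$. The expectation of a cubic form is additive over independent zero-mean summands, and it vanishes for Gaussian ones. Hence
\[
|\E H(T)|\ge c_1nP_0^{3/2}|a_1^3-a_2^3|.
\]
Couple $T$ with $T^*\sim\gamma_\lambda$ by Talagrand's inequality. Both $\E\|T\|^4$ and $\E\|T^*\|^4$ are at most an absolute constant times $\lambda^2n^2$. Since $\E H(T^*)=0$,
\[
|\E H(T)|\le\frac3{\sqrt n}\E\big[(\|T\|^2+\|T^*\|^2)\|T-T^*\|\big]\le C\lambda\sqrt{n\lambda D(T\|\gamma_\lambda)}
\]
with $C$ absolute. Finally, $D(T\|\gamma_\lambda)=\Delta_n(a)+o(n)$ by Proposition \ref{prop:xi}(b).
\end{IEEEproof}

Taking $a=(\sqrt t,0,\dots,0)$ shows that a single input of a good sequence can be non-Gaussian at every $t>0$. At fixed powers, the largest possible divergence per symbol is of exact order $t^3$ as $t\to0$.

\section{The Protected Rate}\label{sec:rate}
\subsection{Optimality of Time Division}
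Let primary user $k$ transmit alone, with power $P$, for a fraction $\pi_k=P_k/P$ of the time. Let the secondary use power $q_k$ during that slot, and put $\lambda_k=1+a_k^2P$. By Lemma \ref{lem:bounds}(a), $C_s$ is at least
\begin{equation}\label{eq:td}
R^{\rm td}=\max_{q\ge0,\ \sum_k\pi_kq_k\le P_s}\ \min\Big\{\sum_k\pi_k\tau(cq_k),\ \sum_k\pi_k\tau(q_k/\lambda_k)\Big\},
\end{equation}
where the first entry is omitted if $b=0$.

\begin{theorem}\label{th:weak}
(a) If $x<1$, then $C_s\le R^{\rm td}+x^3/(6(1-x))$.

(b) For every $K$ and $b$, we have $C_s=R^{\rm td}$ if $P_s\ge1$, $a_ka_l\ge0$ for all $k,l$, and
\begin{equation}\label{eq:weak}
\max_ka_k^2\le\frac{P}{5(1+P)^2}.
\end{equation}

(c) Let $K=2$, $a_2=0$ and $a_1^2\le1/(1+P)$. If $P_s\ge a_1^2P_2$, and either $b=0$ or $b^2\ge1+P$, then
\[
C_s=R^{\rm td}=\tau(P_s+a_1^2P_1)-\frac{P_1}P\,\tau(a_1^2P).
\]
\end{theorem}
\begin{IEEEproof}
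See Appendix \ref{app:weak}.
\end{IEEEproof}

Overlapping the primary users costs the secondary a second-order amount, while non-Gaussian inputs can return only a third-order amount. Both amounts are controlled by the same weights $\tr(\Sigma_k\Sigma_l)$. For this reason (b) is exact.

\subsection{On Decoding One Primary Signal}
\begin{theorem}\label{th:pdcg}
Let $K=2$, $|a_2|\le1$ and $N_2=1+a_2^2P_2$. Suppose that
\begin{equation}\label{eq:margin}
a_1^2\ge(1+a_2^2P)\min\Big\{1,\ 4a_2^2+\frac4{1+P_2}\Big\},
\end{equation}
and that either $a_2=0$ or $N_2+P_s\ge a_1^2(1+P_2)$. Then, for every $b$,
\begin{equation}\label{eq:dec}
C_s=\min\Big\{\tau_b,\ \tau\Big(\frac{P_s}{N_2}\Big),\ \tau\Big(\frac{P_s+a_1^2P_1}{N_2}\Big)-\tau\Big(\frac{P_1}{1+P_2}\Big)\Big\}.
\end{equation}
This rate is attained by Gaussian codebooks, with the secondary receiver decoding user $1$ and treating user $2$ as noise.
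\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:pdcg}.
\end{IEEEproof}

Some margin over the PDCG is necessary. Take $a_2=b=0$ and $P_s\ge1$, with equality in \eqref{eq:pdcg}. The right side of \eqref{eq:dec} is then $\tau(P_s+a_1^2P_1)-\tau(a_1^2P_1)$, which is less than $R^{\rm td}$ by strict concavity of $\tau$.

\begin{corollary}
Let $K=2$, $a_2=0$, $P_s\ge1$, and either $b=0$ or $b^2\ge1+P$. Theorems \ref{th:weak}(c) and \ref{th:pdcg} determine $C_s$ for every $a_1$ outside the range
\[
\frac1{1+P}<a_1^2<\min\Big\{1,\frac4{1+P_2}\Big\}.
\]
If $P_1\le P_2$, the endpoints differ by a factor less than $8$ at every SNR.
\end{corollary}

\subsection{Cross Gains of Opposite Signs}
For $K=2$, write $C_s(a_1,a_2)$ to show the dependence on the cross gains.

\begin{theorem}\label{th:sign}
Let $0<\alpha\le1$ and $\lambda=1+\alpha^2P$. For all powers,
\begin{align*}
C_s(\alpha,\alpha)&=\min\{\tau_b,\ \tau(P_s/\lambda)\},\\
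C_s(\alpha,-\alpha)&\ge\min\Big\{\tau_b,\ \tau(P_s/\lambda)+\frac{P_s}{\lambda+P_s}\cdot\frac{4c_*P_0^3\alpha^6}{\lambda^3}\Big\}.
\end{align*}
Hence $C_s(\alpha,-\alpha)>C_s(\alpha,\alpha)$ whenever $b=0$ or $b^2\lambda>1+P$. For $b=0$ and fixed powers, the difference is of exact order $\alpha^6$ as $\alpha\to0$.
\end{theorem}
\begin{IEEEproof}
For equal gains, Lemma \ref{lem:good} gives $I(V;T)=n\tau(\alpha^2P)+o(n)$, and so \eqref{eq:ob3} coincides with \eqref{eq:td}.

For opposite gains, use the inputs of Theorem \ref{th:lower} and $X_s\sim\gamma_{P_s}$. Then $h(T)=\frac n2\log(2\pi e\lambda)-\Delta_n+o(n)$. The entropy power inequality and the inequality of arithmetic and geometric means give
\[
h(T+X_s)\ge\frac n2\log\big(2\pi e(\lambda+P_s)\big)-\frac{\lambda}{\lambda+P_s}\Delta_n-o(n).
\]
Also $I(X_s;Y_p)\ge n\tau(cP_s)-o(n)$, because Gaussian noise is the worst for a Gaussian input. Lemma \ref{lem:bounds}(a) gives the stated bound. The upper bound of order $\alpha^6$ is Theorem \ref{th:weak}(a).
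\end{IEEEproof}

The regions of \cite{TN} depend only on the squares of the gains. The same is true of their extensions with time sharing and any number of independent Gaussian layers. Such an inner bound is valid for $(\alpha,\alpha)$, so it misses $C_s(\alpha,-\alpha)$ whenever the inequality above is strict. In particular, the sign hypothesis in Theorem \ref{th:weak}(b) cannot be dropped.

\section{Conclusion}\label{sec:conc}
Inputs that attain the sum capacity of a Gaussian MAC look Gaussian at a distant receiver up to an error of third order in the interference power, and this error can occur. The upper bound gives the exact protected rate for sufficiently weak cross gains of one sign and a secondary SNR of at least $0$ dB. The construction shows that Gaussian codebooks can be suboptimal when the signs differ. A separate converse shows that decoding one primary user is optimal in an explicit part of the PDCG regime. We have not determined the protected rate between these regimes, nor its exact value for opposite gains. The constant $c_*$ given by our proof is very small.

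\appendices
\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
Fix $\sigma>\sqrt{1+P}$ and consider gains in the cube $\sigma\max_k|a_k|<1$. We prove \eqref{eq:upper} with $\sigma^2$ in place of $1+P$, and then let $\sigma^2$ decrease to $1+P$.

By Lemma \ref{lem:cont}(b), $h(T)/n$ and $\Delta_n(a)/n$ are locally Lipschitz in $a$, uniformly in $n$. It suffices to argue along a subsequence of any given subsequence. We may therefore assume that each $\tr(\Sigma_k\Sigma_l)/n$ converges, and that $h(T)/n$ converges locally uniformly to a locally Lipschitz function $\mathsf h(a)$.

\subsection{Hermite Expansion}
Let $Y=W+\sqrt{\sigma^2-P}\,Z_0$, an observation of $W$ at SNR $1/(\sigma^2-P)<1$. The concave functions $F_W(t)/n$ converge to $\tau(tP)$ on $[0,1]$, so their derivatives converge in the interior. Thus the linear estimator of $W$ from $Y$ is optimal up to $o(n)$, which means $\E[W|Y]\approx PY/\sigma^2$.

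By Lemma \ref{lem:good} and Talagrand's inequality, there is $G\sim\gamma_1$ with $Y\approx\sigma G$. Take $G$ conditionally independent of the inputs given $Y$. Then
\begin{equation}\label{eq:WG}
\E[W|G]\approx PG/\sigma .
\end{equation}
Expand $\E[X_k|G]=\sum_{j\ge1}f_{k,j}(G)$, where the coordinates of $f_{k,j}$ are Hermite polynomials of degree $j$. The linear term is $f_{k,1}(g)=\E[X_kG^{\mathsf T}]g$. Since $\E[X_kY^{\mathsf T}]=\Sigma_k\preceq PI$,
\begin{equation}\label{eq:lin}
\|\E[X_kG^{\mathsf T}]-\Sigma_k/\sigma\|_F^2\le P\,\E\|G-Y/\sigma\|^2=o(n).
\end{equation}
For $w\in\R^K$, write $\sum_kw_kX_k=BW+R$ with $B=\sum_kw_k\Sigma_k/P$. Then $\|B\|_{\rm op}\le\|w\|_\infty$, and $\E\|R\|^2=\Omega(w)/P$ by \eqref{eq:Omega}. By \eqref{eq:WG}, the term $BW$ makes a negligible contribution to degrees $j\ge2$. Hence, uniformly in $w$ and $j\ge2$,
\begin{equation}\label{eq:high}
\E\Big\|\sum_kw_kf_{k,j}(G)\Big\|^2\le\frac{\Omega(w)}P+\|w\|_\infty^2\,o(n).
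\end{equation}

\subsection{Placing a Copy in the Noise}
The exchange in this step is in the spirit of Stein's method \cite{Stein}. Fix $k$ and put $s=\sigma a_k$. Let $(X_1',\dots,X_K',Y',G')$ be an independent copy of the variables above. Realize the noise in $T=V+Z$ as
\[
Z=sG'+\sqrt{1-s^2}\,Z_1,\qquad\text{and put}\qquad \tilde T=V+a_kY'+\sqrt{1-s^2}\,Z_1 .
\]
Then $T\approx\tilde T$. In $\tilde T$, the i.i.d.\ vectors $X_k$ and $X_k'$ have the same coefficient, and they are independent of the other summands. So $h(\tilde T+\epsilon X_k)=h(\tilde T+\epsilon X_k')$ for every real $\epsilon$. Write $\rho=\E[Z|T]$. Parts (c) and (b) of Lemma \ref{lem:cont} give
\[
h(T+\epsilon X_k)=h(T+\epsilon X_k')+o(n)\le h(T)+\epsilon\,\E\ip{\rho}{X_k'}+\tfrac12\epsilon^2nP+o(n).
\]
By Lemma \ref{lem:cont}(b), the same bound holds with $X_k$ in place of $X_k'$ on the right. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$ from both sides. Whenever $\partial_k\mathsf h(a)$ exists, we obtain
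\begin{equation}\label{eq:swap}
\lim\tfrac1n\E\ip{\rho}{X_k}=\lim\tfrac1n\E\ip{\rho}{X_k'}=\partial_k\mathsf h(a).
\end{equation}

\subsection{The Nonlinear Part of the Score}
Suppose that $\mathsf h$ is differentiable at $a$. Mehler's formula gives $\E[X_k'|V,Z]=\sum_j(\sigma a_k)^jf_{k,j}(Z)$. Multiply \eqref{eq:swap} by $a_k$, sum over $k$, and use \eqref{eq:lin}:
\[
\E\ip{\rho}{V}=\E\ip{\rho}{(A-I)Z+u(Z)}+o(n),\qquad u=\sum_{j\ge2}\sigma^j\sum_ka_k^{j+1}f_{k,j}.
\]
Now add $\E\ip{\rho}{Z}$ to both sides. Since $\E[\rho T^{\mathsf T}]=\E[ZT^{\mathsf T}]=I$, the result is
\[
n=\E\ip{\rho}{A\rho}+\E\ip{\rho}{u(Z)}+o(n).
\]
Write $\rho=A^{-1}T+r_a$, so that $\E[r_aT^{\mathsf T}]=0$. Also $\E[u(Z)T^{\mathsf T}]=0$, because $u$ has no constant or linear term. The last display becomes
\[
\E\ip{r_a}{Ar_a}=-\E\ip{r_a}{u(Z)}+o(n).
\]
Since $A\succeq I$, the Cauchy--Schwarz inequality and \eqref{eq:high} give
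\begin{equation}\label{eq:r}
\E\|r_a\|^2\le\E\|u(Z)\|^2+o(n)\le\frac1P\sum_{m\ge3}\sigma^{2m-2}\,\Omega(a^m)+o(n).
\end{equation}

\subsection{Integration}
By the I-MMSE relation, the derivative of $I(V;T)$ with respect to the logarithm of a common scale factor on $a$ is $n-\E\|\rho\|^2=n-\tr A^{-1}-\E\|r_a\|^2$. The corresponding derivative of $\frac12\log\det A$ is $n-\tr A^{-1}$. Therefore
\[
\Delta_n(a)=\int_0^1\E\|r_{ya}\|^2\,\frac{dy}y,\qquad 0\le\E\|r_{ya}\|^2\le y^2\,\E\|V\|^2 .
\]
By the theorems of Rademacher and Fubini, for almost every $a$ the function $\mathsf h$ is differentiable at $ya$ for almost every $y$. For such $a$, insert \eqref{eq:r} and apply the reverse Fatou lemma. The $m$th term integrates to a factor $1/(2m)$, which gives the required bound. The uniform Lipschitz property extends it to every $a$ in the cube.

\section{Proof of Proposition \ref{prop:xi}}\label{app:xi}
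Throughout, $\beta>0$ is a sufficiently small absolute constant, $n$ is large, and the constants in $O(\beta)$ are absolute. For complex vectors, $z\cdot w=\sum_iz_iw_i$ and $\|z\|$ is the Hermitian norm.

\subsection{The Cubic Form}
We use random signs, as in \cite{Var}. Let $\Theta_{ijk}=\epsilon_{\{i,j,k\}}/(60n)$ for distinct $i,j,k$, with independent uniform signs, and let the other entries be zero. For real unit vectors $y_1,y_2,y_3$, the quantity $60n\,\Theta(y_1,y_2,y_3)$ is a sum of signs whose squared coefficients total at most $6$. By Hoeffding's inequality, its modulus exceeds $10\sqrt n$ with probability at most $2e^{-100n/12}$.

The sphere has a $\frac16$-net with at most $13^n$ points, and $3\log13<100/12$. So some choice of signs satisfies the bound on all triples from the net. Passing to the whole sphere costs a factor $2$, and passing to complex vectors costs a factor $2^{3/2}$. Thus
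\begin{equation}\label{eq:tensor}
|\Theta(z_1,z_2,z_3)|\le\frac{\|z_1\|\|z_2\|\|z_3\|}{\sqrt n}\quad\text{on }\mathbb C^n,\qquad \|\Theta\|_F^2\ge\frac n{4000}.
\end{equation}
Put $H(z)=\Theta(z,z,z)$. The gradient bound in (c) follows. For real $\theta,\eta$ we have $\operatorname{Re}H(\theta+i\eta)=H(\theta)-3\Theta(\theta,\eta,\eta)$, so
\begin{equation}\label{eq:ReH}
|\operatorname{Re}H(\theta+i\eta)|\le8n+6\|\eta\|^2\qquad\text{if }\|\theta\|\le2\sqrt n .
\end{equation}

\subsection{A Signed Density with Small Tails}
Define
\[
p(y)=(2\pi)^{-n}\int_{\R^n}\exp\big(-w\cdot y+\tfrac12w\cdot w+\beta H(w)\big)\,d\eta,\qquad w=i\eta .
\]
Since $H(i\eta)$ is imaginary and odd, $p$ is a real Schwartz function. It has integral $1$, mean $0$, second moment matrix $I$, and third moments $6\beta\Theta_{ijk}$. Multiplying Fourier transforms shows that the convolution of $p(y)$ with $p(-y)$ is exactly $\gamma_2$.

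By \eqref{eq:ReH}, the contour may be shifted to $w=\theta+i\eta$ for any real $\theta$ with $\|\theta\|\le2\sqrt n$. For $\|y\|>2\sqrt n$, choose $\theta=2\sqrt n\,y/\|y\|$. This gives
\[
|p(y)|\le(2\pi)^{-n/2}\exp\big(-2\sqrt n\|y\|+2n+O(\beta)n\big).
\]
The ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}$. The function $\frac52+\log r-2r$ is below $-0.8$ at $r=2$ and has slope at most $-\frac32$ for $r\ge2$. Polar integration with $\|y\|=r\sqrt n$ therefore yields
\begin{equation}\label{eq:tail}
\int_{\|y\|>2\sqrt n}(1+\|y\|)^3|p(y)|\,dy\le e^{-n/2}.
\end{equation}
For $\|y\|\le2\sqrt n$, choose $\theta=y$. This gives
\begin{equation}\label{eq:wick}
p(y)=\gamma_1(y)\,\E\exp\big(\beta H(y+iG)\big),\qquad G\sim\gamma_1 .
\end{equation}

We show below that \eqref{eq:wick} is positive. Granting this, restrict $p$ to the ball of radius $2\sqrt n$, normalize it to a probability density, and center the resulting vector to obtain $\xi$. Centering does not affect $\xi-\xi'$. By \eqref{eq:tail}, the normalized density is within $O(e^{-n/2})$ of $p$ in $L^1$. Moreover, the moments of $\xi$ up to order three differ from those of $p$ by at most $e^{-n/2}$ times a polynomial in $n$. Since $\int Hp=6\beta\|\Theta\|_F^2$, parts (a)--(c) follow.

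\subsection{Two Estimates for Polynomials}
For a homogeneous polynomial $f$ of degree $j$, with $j\le n$, let $|f|_*$ be its maximum modulus on the unit ball of $\mathbb C^n$. Put $\mathcal L=\sum_i\partial_i^2$. On that ball,
\begin{equation}\label{eq:poly}
\|\nabla f\|\le ej|f|_*,\qquad |\mathcal Lf|\le11\,nj|f|_* .
\end{equation}
To prove this, let $j\ge1$, take unit vectors $z,v$, and apply Cauchy's estimate to $\zeta\mapsto f(z+\zeta v)$. The radii $1/j$ and $2/j$ give $|\partial_vf(z)|\le ej|f|_*$ and $|\partial_v^2f(z)|\le\frac12e^2j^2|f|_*$. If $v$ is orthogonal to $z$, then $\|z+\zeta v\|^2=1+|\zeta|^2$, and the radius $\sqrt{2/j}$ gives the better bound $|\partial_v^2f(z)|\le ej|f|_*$. Compute $\mathcal Lf(z)$ in a real orthonormal basis in which $n-2$ vectors are orthogonal to both $\operatorname{Re}z$ and $\operatorname{Im}z$. The result has modulus at most $(enj+e^2j^2)|f|_*$, which proves \eqref{eq:poly}.

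Thus $\mathcal L/n$ costs only one factor of the degree. This is what allows the heat equation to be run backwards.

\subsection{Positivity}
We solve a truncated form of the equation for the logarithm of a backward heat flow, which is Polchinski's equation \cite{Pol} with time reversed. The estimate uses a shrinking radius, as in the Cauchy--Kowalevski theorem \cite{Nir}.

Let $\varphi_s$ be the polynomial with real coefficients and degree at most $n$ defined by the ordinary differential equation
\begin{equation}\label{eq:ode}
\partial_s\varphi_s=-\frac1{2n}\mathcal L\varphi_s-\frac12[\nabla\varphi_s\cdot\nabla\varphi_s]_{\le n},\qquad\varphi_0=\beta\sqrt n\,H .
\end{equation}
The bracket discards the terms of degree greater than $n$. Let $m_j(s)$ be the $|\cdot|_*$ norm of the part of degree $j$. By \eqref{eq:poly}, for almost every $s$,
\[
m_j'\le6(j+2)m_{j+2}+4\sum_{k+l=j+2}kl\,m_km_l .
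\]
Hence $M(s,r)=\sum_{j\ge1}jm_j(s)r^{j-1}$ satisfies
\[
\partial_sM\le(6/r+8M)\,\partial_rM .
\]
It follows that $M(s,13-s)$ is nonincreasing on $[0,1]$ as long as it is at most $1/16$. Its initial value is at most $507\beta<1/16$. So $M(s,12)\le507\beta$, and $m_0'\le12m_2+4m_1^2=O(\beta)$. In particular, the solution of \eqref{eq:ode} exists on $[0,1]$.

Let $\mathcal R_s=\frac12[\nabla\varphi_s\cdot\nabla\varphi_s]_{>n}$ be the discarded part. For $\|z\|\le4$ and $0\le s\le1$,
\begin{equation}\label{eq:small}
|\varphi_s(z)|=O(\beta),\qquad|\mathcal R_s(z)|\le4\cdot3^{-n}M(s,12)^2\le3^{-n}.
\end{equation}
The function $u_s=e^{n\varphi_s}$ satisfies $\partial_su_s+\frac1{2n}\mathcal Lu_s=n\mathcal R_su_s$.

Fix a real $y$ with $\|y\|\le2\sqrt n$. Let $B_t$ be a standard Brownian motion in $\R^n$, and put $z_t=(y+iB_t)/\sqrt n$. The expectation in \eqref{eq:wick} equals $\E u_0(z_1)$. Let $t_*$ be the smaller of $1$ and the first time at which $\|B_t\|=2\sqrt n$. Doob's inequality for $\exp(\frac38\|B_t\|^2)$ gives
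\[
\Pr(t_*<1)\le2^ne^{-3n/2}\le e^{-0.8n}.
\]
Up to time $t_*$ we have $\|z_t\|\le\sqrt8<4$. It\^o's formula for $u_{1-t}(z_t)$, together with \eqref{eq:small}, gives
\[
|\E u_{1-t_*}(z_{t_*})-u_1(z_0)|\le n3^{-n}e^{O(\beta)n}.
\]
The variables $u_{1-t_*}(z_{t_*})$ and $u_0(z_1)$ agree unless $t_*<1$. Both have second absolute moment at most $e^{O(\beta)n}$, by \eqref{eq:small} and \eqref{eq:ReH}. The Cauchy--Schwarz inequality therefore gives
\[
|\E u_0(z_1)-u_1(z_0)|\le e^{-0.4n+O(\beta)n}.
\]
Since $z_0$ is real, $u_1(z_0)=e^{n\varphi_1(z_0)}\ge e^{-O(\beta)n}$. For small $\beta$ this exceeds the error. Hence the real number $\E u_0(z_1)$ is positive, as required.

\section{Proof of Theorem \ref{th:weak}}\label{app:weak}
\subsection{Parts (a) and (b)}
The program \eqref{eq:td} is concave. By Lagrange duality, there are $\mu\in[0,1]$, with $\mu=0$ if $b=0$, and $\nu>0$ such that
\[
R^{\rm td}=\nu P_s+\sum_k\pi_k\psi(\lambda_k),\qquad\psi(\ell)=\max_{q\ge0}\big[\mu\tau(cq)+(1-\mu)\tau(q/\ell)-\nu q\big].
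\]
The maximizer $q(\ell)$ is unique, and $\sum_k\pi_kq(\lambda_k)=P_s$. The first-order condition shows that $q(\ell)$ is nonincreasing and $\ell+q(\ell)$ is nondecreasing. With $\Lambda=\max_k\lambda_k$, it follows that for $\ell\le\Lambda$,
\begin{equation}\label{eq:level}
\Lambda+q(\ell)\ge\Lambda+q(\Lambda)\ge\sum_k\pi_k(\lambda_k+q(\lambda_k))\ge1+P_s .
\end{equation}

Take the sequence of Lemma \ref{lem:bounds}(b), and work in an eigenbasis of $A$ with eigenvalues $\ell_i$. For each $i$, the numbers $\pi_{ik}=(\Sigma_k)_{ii}/P$ form a probability vector, under which $\lambda_k$ has mean $\ell_i$. Let $v_i$ be the corresponding variance. By \eqref{eq:Omega},
\[
\sum_iv_i=\frac1P\sum_k\lambda_k^2\tr\Sigma_k-\tr A^2=\Omega(a^2).
\]
Combine \eqref{eq:ob1} and \eqref{eq:ob2} with weights $\mu$ and $1-\mu$. Hadamard's inequality and \eqref{eq:Delta} give
\[
nC_s\le n\nu P_s+\sum_i\psi(\ell_i)+(1-\mu)\Delta_n(a)+o(n).
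\]
Put $\kappa=\frac14\max\{0,\Lambda^{-2}-(1+P_s)^{-2}\}$. For $q=q(\ell_i)$, the second derivative of $\ell\mapsto\tau(q/\ell)$ is $\frac12(\ell^{-2}-(\ell+q)^{-2})$. By \eqref{eq:level}, it is at least $2\kappa$ on $[1,\Lambda]$. Using this same $q$ as a candidate in each $\psi(\lambda_k)$ gives
\[
\sum_k\pi_{ik}\psi(\lambda_k)\ge\psi(\ell_i)+(1-\mu)\kappa v_i .
\]
Since $\sum_i\pi_{ik}=n\pi_k+o(n)$, we conclude that
\begin{equation}\label{eq:master}
nC_s\le nR^{\rm td}+(1-\mu)\big[\Delta_n(a)-\kappa\,\Omega(a^2)\big]+o(n).
\end{equation}
Part (a) follows from \eqref{eq:upper2}.

For gains of one sign, $|a_k^m-a_l^m|\le\frac m2\|a\|_\infty^{m-2}|a_k^2-a_l^2|$. So \eqref{eq:upper} gives
\[
\Delta_n(a)\le\frac{1+P}{8P}\sum_{m\ge3}mx^{m-2}\,\Omega(a^2)+o(n)=\frac{(1+P)x}{8P}\cdot\frac{3-2x}{(1-x)^2}\,\Omega(a^2)+o(n).
\]
Under \eqref{eq:weak}, we have $x\le P/(5(1+P))$, and the coefficient of $\Omega(a^2)$ is at most $13/128$. Also $\Lambda\le6/5$ and $P_s\ge1$, so $\kappa\ge1/9>13/128$. Part (b) now follows from \eqref{eq:master}.

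\subsection{Part (c)}
The hypotheses on $P_s$ and $b$ ensure that water-filling in \eqref{eq:td} gives the stated rate. By \eqref{eq:ob3}, it remains to prove
\begin{equation}\label{eq:one}
F_{X_1}(\alpha^2)\ge n\frac{P_1}P\,\tau(\alpha^2P)-o(n)\qquad\text{for }0<\alpha\le(1+P)^{-1/2}.
\end{equation}
Use the setting of Appendix \ref{app:upper} with $a=(\alpha,0)$, $k=1$ and $\sigma\alpha<1$. Assume that $\partial_1\mathsf h(\alpha,0)$ exists, as it does for almost every $\alpha$. Put $J=\E\|\rho\|^2$. By \eqref{eq:WG}, $\E[X_1'+X_2'|V,Z]\approx\alpha PZ$, so
\[
\E\ip{\rho}{X_1'+X_2'}=\alpha PJ+o(n).
\]

Now replace $X_2'$ inside $Y'$ by a further independent copy $X_2''$, redraw $G'$ from the coupling, and keep all other variables. Call the resulting output $T''$. Then $(T'',X_2'')$ has the law of $(T,X_2')$. Moreover, $T$ is independent of $X_2''$, $T''$ is independent of $X_2'$, and $T-T''\approx\alpha(X_2'-X_2'')$. Taking expectations in Lemma \ref{lem:cont}(a) gives
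\[
2\alpha\,\E\ip{\rho}{X_2'}\le2\alpha^2nP_2+o(n).
\]
Combining the last two displays with \eqref{eq:swap}, we get
\[
n-J=\alpha\,\E\ip{\rho}{X_1}\ge\alpha^2PJ-\alpha^2nP_2-o(n).
\]
This rearranges to $(1+\alpha^2P)(n-J)\ge\alpha^2nP_1-o(n)$. Hence $\partial_1\mathsf h(\alpha,0)\ge\alpha P_1/(1+\alpha^2P)$ almost everywhere. Integrate in $\alpha$, and let $\sigma^2$ decrease to $1+P$. This proves \eqref{eq:one}, the endpoint following by continuity.

\section{Proof of Theorem \ref{th:pdcg}}\label{app:pdcg}
\subsection{Achievability Part}
Use Gaussian codebooks with $R_1=\tau(P_1/(1+P_2))$ and $R_2=\tau(P_2)$. The primary receiver decodes the secondary message if $b\ne0$, then user $1$, then user $2$. This requires $R_s\le\tau_b$. The secondary receiver jointly decodes user $1$ and its own message in noise of variance $N_2$. Its constraint on $R_1$ alone is \eqref{eq:pdcg}, which follows from \eqref{eq:margin}. Its other two constraints are the last two entries of \eqref{eq:dec}.

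\subsection{Converse Part}
If $a_2=0$, the second entry of \eqref{eq:dec} is the single-user bound. If $N_2+P_s\ge a_1^2(1+P_2)$, it is at least the third entry. By \eqref{eq:ob3}, it therefore suffices to show that every good sequence satisfies
\begin{equation}\label{eq:goal}
I(V;T)\ge n\big[\tau(P)-\tau(P_2)+\tau(a_2^2P_2)\big]-o(n).
\end{equation}

Let $X_1'$ be an independent copy of $X_1$. Adding $a_2X_1'$ to $T$ cannot increase its information about $X_1$. The resulting noise $a_2(X_1'+X_2)+Z$ is within divergence $o(n)$ of $\gamma_{1+a_2^2P}$, by Lemma \ref{lem:good}. Put $t=a_1^2/(1+a_2^2P)$. Talagrand's inequality and Lemma \ref{lem:cont}(c) give
\begin{equation}\label{eq:split}
I(V;T)=I(X_1;T)+F_{X_2}(a_2^2)\ge F_{X_1}(t)+F_{X_2}(a_2^2)-o(n).
\end{equation}
If $t\ge1$, then $F_{X_1}(t)\ge F_W(1)-F_{X_2}(1)$, and \eqref{eq:goal} follows from \eqref{eq:immse}.

Otherwise, \eqref{eq:margin} gives $t\ge4a_2^2+4/(1+P_2)$. Let $U=\sqrt t\,X_1+Z_1$. Draw $\hat X$ from the conditional law of $X_1$ given $U$, independently of $X_1$ given $U$. Put $S=X_1-\hat X$ and $d=\E\|S\|^2/n$. The vector $\hat Z=U-\sqrt t\,\hat X$ has law $\gamma_1$ and is independent of $\hat X$. The parallelogram identity gives $\E\|(Z_1+\hat Z)/2\|^2=n(1-td/4)$. Therefore
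\begin{align}
F_{X_1}(t)-I(X_1;\hat X)&=h(U|\hat X)-h(U|X_1,\hat X)\nonumber\\
&\ge h(Z_1)-h\big((Z_1+\hat Z)/2\big)\ge\frac{ntd}8 .\label{eq:replica}
\end{align}
On the other hand, conditioning $W+Z$ on $\hat X$ gives
\begin{equation}\label{eq:cond}
F_W(1)\le I(X_1;\hat X)+F_{X_2+S}(1).
\end{equation}
The vector $S$ has mean zero and is independent of $X_2$. By \eqref{eq:immse} and Lemma \ref{lem:cont}(b),
\begin{align*}
F_{X_2+S}(1)&\le F_{X_2+S}(a_2^2)+n\big[\tau(P_2+d)-\tau(a_2^2(P_2+d))\big]+o(n)\\
&\le F_{X_2}(a_2^2)+n\big[\tau(P_2)-\tau(a_2^2P_2)\big]+\frac{nd}2\Big(a_2^2+\frac1{1+P_2}\Big)+o(n).
\end{align*}
Combining this with \eqref{eq:split}--\eqref{eq:cond} gives \eqref{eq:goal} with the additional term
\[
\frac{nd}8\Big(t-4a_2^2-\frac4{1+P_2}\Big)
\]
on the right. This term is nonnegative, which completes the proof.

\end{document}
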